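# Stratifying a Reservoir in Hindsight: A Cube-Root Law and the Power of One Spare Slot

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that query video and text streams score every record with a cheap proxy and send a small sample to an expensive oracle. The sample should be stratified by the quantiles of the proxy, but these are known only after most records have been discarded. We ask how well a reservoir can be stratified if, at every time $t$, each record must be in it with probability exactly $N/t$.

The answer is a cube-root law. On worst-case streams, the number of sampled records below a threshold has optimal standard deviation $\Theta(N^{1/3})$, against $\Theta(N^{1/2})$ for classical reservoir sampling and $O(1)$ in the batch setting. Our algorithm, Restrat, attains this with exactly $N$ stored records by changing only which record is evicted. If the sampler may hold a single record outside its sample, the optimum on long streams falls to $\Theta(N^{1/4})$, attained by a sample whose size fluctuates by $O(N^{1/4})$. With $B$ spare slots the error is still $\Omega((N/B)^{1/4})$, so batch accuracy requires linearly many.

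## 1 Introduction

Cameras and message feeds produce more records than can be stored or passed through an accurate neural network (an *oracle*). A small model (a *proxy*) can still score each record on arrival. An analyst monitoring a harbor might therefore submit:

```sql
SELECT AVG(has_boat(frame)) FROM video
ORACLE LIMIT N
USING proxy_has_boat(frame)
```

The InQuest system of Russo et al. [13] answers such queries by cutting the proxy's range at quantiles and running a reservoir in each piece. Its authors note that the right quantiles are not available in advance, so they estimate them from earlier segments. We ask what is possible without a forecast. *How well can a reservoir be stratified by the quantiles of the very stream it is sampling?*

We retain the basic promise of reservoir sampling [15]: whenever the stream stops, all records are equally likely to be in the sample. A plain average then answers any later query without bias. Subject to this promise, we know of no earlier method with a bounded number of spare slots that beats the $\sqrt N$ counting error of uniform sampling. Quantile sketches [7] and structure-aware stream samples [2] obtain accuracy from unequal weights instead.

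Our contributions are as follows.

1. We give an equal-probability reservoir with counting error $O(N^{1/3})$ for every arrival order, time and threshold. Up to lower-order terms, its average is as accurate as proportional stratified sampling with any fixed number of proxy intervals chosen in hindsight.
2. We prove that $N^{1/3}$ is optimal.
3. We prove that one spare slot changes the optimal exponent to $1/4$, and that no fixed number of slots improves it further.

## 2 Overview and Query Semantics

### 2.1 Overview

**Target setting.** The stream is arbitrary but does not depend on the sampler's coins. A query may be issued at any time, and the oracle is then run on the current sample.

**Proxies.** Record $i$ has a real score $x_i$. We order records lexicographically by their *keys* $(x_i,i)$. A *prefix* of a set of records is an initial segment in this order. Records are large and scores are small, so we limit only the number of stored records. The sampler may remember past scores, as InQuest does to compute quantiles.

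### 2.2 Query Formalism

Write $[t]=\{1,\dots,t\}$. A *sampler with $B$ spare slots* is an online algorithm that maintains a sample $S_t$ and a spare set $H_t$, both initially empty, with

$$S_t\cup H_t\subseteq S_{t-1}\cup H_{t-1}\cup\{t\},\qquad |H_t|\le B.$$

On every stream it must satisfy

$$\Pr(i\in S_t)=N/t\qquad(t\ge N,\ i\le t).$$

Thus $\mathbb E|S_t|=N$, but the size need not be fixed. We measure stratification by

$$V_t=\sup_{\text{streams}}\ \sup_\theta\ \operatorname{Var}\big|\{i\in S_t:x_i\le\theta\}\big|.$$

For a statistic $f$ on records, let $f(T)=\sum_{i\in T}f_i$, and let $\mu_t(f)$ and $\sigma_t(f)$ be its mean and standard deviation over $[t]$. The query estimate is $\hat\mu_t=f(S_t)/N$. If the proxy ranks records perfectly for a binary oracle but the cutoff is unknown, the worst-case mean squared error of $\hat\mu_t$ is $V_t/N^2$.

## 3 Restrat Description and Query Processing

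### 3.1 Background and Algorithm Intuition

Suppose that a reservoir of fixed size must evict each stored record with probability $1/t$, *conditionally on its current contents*. Its rule is then forced, and it is the classical one. Our definition constrains only unconditional probabilities. This leaves room to evict from ranges that happen to be overrepresented.

While the stream grows by a factor $1+\delta$, about $\delta N$ records are replaced. Choosing these evictions well reduces the error among older records to about $1/\delta$. The new records bring a fresh error of $\sqrt{\delta N}$. The two balance at $\delta=N^{-1/3}$.

A spare slot also lets us steer the fresh error. We occasionally keep two candidates for one place in the sample, and choose between them once both are known.

### 3.2 Restrat Algorithm

**Setting parameters.** Both of our algorithms use a parameter $\delta$ and a large absolute constant $A$. Let $K=2^h$ be the power of two for which $m=N/K$ satisfies

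$$A\delta^{-2}\le m<2A\delta^{-2}.$$

Let $t_0$ be the least multiple of $2K$ that is at least $N$. Define *checkpoints* and their midpoints by

$$t_{e+1}=t_e+2K\lceil\delta t_e/(2K)\rceil,\qquad s_e=(t_e+t_{e+1})/2.$$

*Epoch* $e$ is the interval $(t_e,t_{e+1}]$. Its length is between $\delta t_e$ and $2\delta t_e$. We assume that $N$ exceeds an absolute constant; for smaller $N$, classical reservoir sampling meets all our upper bounds.

**Allocation.** At checkpoint $t_e$, split $[t_e]$ into $K$ equal strata in key order. These are the leaves of a complete binary tree. We identify a node $v$ with the records below it and call its children $v',v''$. Leaves have height $0$.

The following subroutine takes real targets $z_v$ and integer bounds $l_v\le u_v$. Each input is additive: its value at a node is the sum of its values at the children.

> **Algorithm 1: Allocate$(z,l,u)$**
>
> 1. At the root $v$, let $c_v$ be the integer in $[l_v,u_v]$ nearest to $z_v$.
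> 2. Working downwards, split each $c_v$ into integers $c_{v'}\in[l_{v'},u_{v'}]$ and $c_{v''}\in[l_{v''},u_{v''}]$. Take $c_{v'}$ as near as possible to $z_{v'}+(c_v-z_v)/2$.
>
> Ties are broken by fair coins.

Additivity guarantees that a split exists. The rule is symmetric in the two children.

**Formal description.** Restrat uses $\delta=N^{-1/3}$. It simulates the *indices* $R_t$ held by a classical reservoir of size $N$. These do not depend on the data, so they can be drawn ahead of time.

> **Algorithm 2: Restrat**
>
> Keep $S_t=R_t$ for $t\le t_0$. At each checkpoint $t_e$:
>
> 1. Set $L=R_{s_{e+1}}\cap[t_e]$, $\ U=R_{s_e}\cap[t_e]$ and $n_e=|R_{t_{e+1}}\cap[t_e]|$.
> 2. Run Allocate with $z_v=n_e|v|/t_e$, $\ l_v=|L\cap v|$ and $u_v=|U\cap v|$.
> 3. Form $X_e$ by adding to $L$, in each leaf $v$, a uniform subset of $(U\setminus L)\cap v$ of size $c_v-l_v$.
> 4. During epoch $e$, admit and evict that epoch's records exactly as $R$ does. Whenever $R$ evicts a record of $[t_e]$, evict a uniformly random stored record of $[t_e]\setminus X_e$.

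**Cost.** Up to time $t$ there are $O(1+N^{1/3}\log(t/N))$ checkpoints. Each needs $K$ quantiles and $O(N\log N)$ work beyond the simulation of $R$. Section 4.5.3 shows that $O(N^{4/3})$ stored scores suffice.

### 3.3 Restrat⁺: Using One Spare Slot

**Setting parameters.** Restrat⁺ uses

$$D=\lceil N^{1/4}\rceil,\quad \delta=1/D,\quad \gamma=\delta/3,\quad \eta=\delta/100,\quad b_e=\lfloor t_e/N\rfloor.$$

Each record independently receives a uniform *color* $\chi\in\{1,2\}$ and a *request coin* that is heads with probability $\eta$. Let $\mathcal G$ be the $\sigma$-field generated by all colors and request coins.

Records are grouped into *units*. Each unit has a random *priority* and at most one *representative*. Every record $i\le t_0$ is its own unit and representative, with priority uniform on $[0,1]$. For $t\le t_0$, the sample consists of the records with priority at most $N/t$.

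> **Algorithm 3: Restrat⁺ on the records arriving in epoch $e$**
>
> 1. *Regions.* Each color partitions the key space into intervals, starting from one interval. In each such region, successive arrivals of that color form units of $b_e$ records. When a region completes its $D$-th unit, replace it by two new regions. Cut it at the median of all its records of that color and epoch.
> 2. *Candidates.* A new unit independently draws a priority uniform on $[0,1/b_e]$ and two positions uniform on $[b_e]$. The records arriving at these positions are its *primary* and *secondary* candidates. The primary becomes the representative when it arrives.
> 3. *Spare slot.* If the request coin of a unit's first record is heads, the unit seizes the spare slot and reserves it for its secondary. The unit *succeeds* if it still holds the slot when it completes.
> 4. *Direction.* Let $F_u(y)$ be the fraction of a completed unit $u$ with key at most $y$. Summing over previously completed units of this color and epoch, put
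> $$\phi(y)=\sum_u\big(\mathbf 1\{\text{the representative of }u\text{ has key}\le y\}-F_u(y)\big).$$
> When a unit whose first record has key $y$ completes, compare $\phi(y)$ with its smallest conditional median given $\mathcal G$. Set $d=+1$ if it is below and $d=-1$ if it is above. At equality, randomize so that $\mathbb E[d\mid\mathcal G]=0$.
> 5. *Choice.* If the unit succeeds, its representative becomes the lower candidate when $d=+1$ and the upper candidate when $d=-1$.
> 6. *Sample.* At time $t$, keep the representatives whose unit has priority at most $N/t$. At the end of the epoch, freeze all units, complete or not.

The function $\phi$ includes representatives that are not stored, since it needs only their keys. For older records, each color corrects the error of the other. Write $\bar\chi$ for the other color and $T^\chi$ for the records of color $\chi$ in a set $T$.

> **Algorithm 4: Restrat⁺ on $[t_e]$ during epoch $e$**
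>
> 1. Put $p=N/t_{e+1}$. Among representatives of color $\chi$ in $[t_e]$, let $L^\chi$ be those with priority at most $(1-\gamma)p$. Let $Q^\chi$ be those with priority in $((1-\gamma)p,(1+\gamma)p]$. Define
> $$Z^\chi(T)=|L^\chi\cap T|+\tfrac12|Q^\chi\cap T|-p|T^\chi|.$$
> 2. For each $\chi$, run Allocate with $z_v=-4Z^{\bar\chi}(v)$ and $u_v=-l_v=|Q^\chi\cap v|$. For $i\in Q^\chi$ in leaf $v$, put $w_i=c_v/(4u_v)\in[-\frac14,\frac14]$.
> 3. Let $\mathcal G^\chi$ be generated by $\mathcal G$ and the representatives and priorities of color $\chi$ in $[t_e]$. Put $\tilde w_i=w_i-\mathbb E[w_i\mid\mathcal G^\chi]$.
> 4. Let $X_e$ consist of $L^1\cup L^2$ and a systematic sample of each $Q^\chi$ in key order, with inclusion probabilities $\frac12+\tilde w_i$.
> 5. Cut $S_{t_e}\setminus X_e$, in key order, into blocks of $D$ records. Tag the $r$-th record of a block with $(\upsilon+r/D)\bmod 1$, using an independent uniform $\upsilon$ for each block. At time $t$, keep $X_e$ and the records with tag below $\lambda_t$, where $1/t=\lambda_t/t_e+(1-\lambda_t)/t_{e+1}$.

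Systematic sampling [9] lays the inclusion probabilities end to end and selects those hit by a uniformly shifted integer grid. It gives every prefix a count within $1$ of its expectation.

The conditional medians and expectations above depend only on past information and are computable by finite enumeration. We make no efficiency claim for Restrat⁺.

## 4 Theoretical Analysis

We state the results first and prove them in Section 4.5.

### 4.1 Notation and Preliminaries

We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. All implied constants are absolute. We use three standard facts.

- **(F1)** A sum of $n$ draws without replacement from a population of variance $\sigma^2$ has variance at most $n\sigma^2$.
- **(F2)** If $Y$ is a sum of independent $[0,2]$-valued variables and $y\ge\max(1,\mathbb EY)$, then $\|Y-\mathbb EY\|_6=O(\sqrt y)$. This is a case of Rosenthal's inequality [12].
- **(F3)** The expectation of a convex function of a sample sum is no larger without replacement than with replacement [5]. Hence (F2) holds for hypergeometric $Y$. With $n$ draws, so does $\Pr(|Y-\mathbb EY|\ge a)\le2e^{-2a^2/n}$.

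### 4.2 Allocation and Admission Errors

Let $\rho_v$ be the distance from $z_v$ to $[l_v,u_v]$, and let $\varepsilon_v=c_v-z_v$.

**Proposition 1.** *Suppose that every node $v$ of height $j$ satisfies*

$$\rho_v\le(W_v-\delta2^jm/12)_+\quad\text{with}\quad\|W_v\|_6\le C_0\sqrt{2^jm}.$$

*Then every node of height $j$ satisfies*

$$\|\varepsilon_v\|_2\le(h+1)/2+C_1A^{-1}2^{-j/2}\sqrt m,$$

*where $C_1$ depends only on $C_0$.*

**Proposition 2.** *In Algorithm 3, at every time and conditionally on $\mathcal G$, each arrived record is a representative with probability $1/b_e$, and the two colors are independent. If $t_e\ge N^{5/4}/2$, $t$ lies in epoch $e$, and $T$ is a prefix of $(t_e,t]$, then $\operatorname{Var}|S_t\cap T|=O(D^2)$.*

Independent admissions would give a variance of order $D^3$ in Proposition 2. The spare slot is used only for this improvement.

### 4.3 Error Bounds for Restrat and Restrat⁺

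**Theorem 1.** *Restrat is a sampler with no spare slot, and $|S_t|=N$ for all $t\ge N$. For every stream, $t\ge N$, statistic $f:[t]\to[0,1]$ and function $g:\mathbb R\to[0,1]$ of total variation $\mathrm{TV}(g)$,*

$$\|\hat\mu_t-\mu_t(f)\|_2\le\frac{\sigma_t(f-g(x))}{\sqrt N}+O\!\left(\frac{1+\mathrm{TV}(g)}{N^{2/3}}\right).$$

*In particular, $V_t=O(N^{2/3})$.*

The algorithm does not know $g$. Taking $g=0$ recovers the usual bound for uniform sampling, with the same leading constant. Taking $g$ to be the stratum means for any partition into proxy intervals recovers the usual bound for proportional stratified sampling.

**Theorem 2.** *Restrat⁺ is a sampler with one spare slot, and $V_t=O(N^{1/2})$ for all $t\ge N^{5/4}$. In particular, $\operatorname{Var}|S_t|=O(N^{1/2})$ for these $t$.*

### 4.4 Both Rates Are Optimal

**Theorem 3.** *Let $N\ge4$ and $t\ge4N$. Every sampler with $B$ spare slots satisfies*

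$$V_t=\Omega(N^{2/3})\ \text{ if }B=0,\qquad V_t=\Omega\big(\sqrt{N/B}\big)\ \text{ if }1\le B\le N/404.$$

These bounds allow a fluctuating sample size, unlimited computation and memory of all scores. The improvement in Theorem 2 therefore cannot be had without the spare slot.

### 4.5 Understanding Restrat

#### 4.5.1 Proof of Proposition 1

Since $(W-y)_+^2\le W^6/y^4$ and $\delta^2m\ge A$,

$$\|\rho_v\|_2\le144C_0^3A^{-1}2^{-j/2}\sqrt m.$$

The feasible values of $c_{v'}$ are the integers in

$$[l_{v'},u_{v'}]\cap[c_v-u_{v''},\,c_v-l_{v''}].$$

The distance from a point to a nonempty intersection of two intervals is the larger of its distances to them. The ideal value $z_{v'}+\varepsilon_v/2$ is therefore within $|\varepsilon_v|/2+\rho_{v'}+\rho_{v''}+1/2$ of a feasible integer. Hence

$$|\varepsilon_{v'}|,\ |\varepsilon_{v''}|\le|\varepsilon_v|+\rho_{v'}+\rho_{v''}+1/2.$$

At the root, $|\varepsilon_v|\le\rho_v+1/2$. Summing the norms along the path from the root proves the claim. ∎

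#### 4.5.2 Proof of Theorem 1

**Feasibility.** We claim that $S_{t_e}\supseteq R_{s_e}\cap[t_e]$. This holds for $e=0$. If it holds for $e$, then $L\subseteq X_e\subseteq U\subseteq S_{t_e}$. Also $|X_e|=n_e$, because $|L|\le n_e\le|U|$. The reservoir $R$ evicts $N-n_e$ records of $[t_e]$ during the epoch, so step 4 removes exactly $S_{t_e}\setminus X_e$. Thus

$$S_{t_{e+1}}=X_e\cup(R_{t_{e+1}}\setminus[t_e])\supseteq R_{s_{e+1}}\cap[t_{e+1}].$$

**Symmetry.** Let $\mathcal C_e$ be generated by the sets $R_s\setminus[t_e]$ for $s\ge t_e$. Then $\mathcal C_e\subseteq\mathcal C_{e-1}$, and $\mathcal C_e$ determines $|L|$, $n_e$ and $|U|$. The law of $(R_s)_{s\ge t_e}$ is invariant under permutations of $[t_e]$. So, given $\mathcal C_e$, the pair $L\subseteq U$ is uniform among nested pairs of these sizes.

It follows that the conditional law of $X_e$ is invariant under permutations within leaves and under exchanges of sibling subtrees. These maps generate a transitive group, so

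$$\Pr(i\in X_e\mid\mathcal C_e)=n_e/t_e\qquad(i\le t_e).\tag{1}$$

**Inclusion probabilities.** For $i\le t_{e-1}$, equation (1) gives

$$\Pr(i\in S_{t_e}\mid\mathcal C_{e-1})=\Pr(i\in R_{t_e}\mid\mathcal C_{e-1}).$$

On all other records $S_{t_e}$ and $R_{t_e}$ agree. Hence $\Pr(i\in S_{t_e}\mid\mathcal C_e)=N/t_e$ for every $i\le t_e$.

Fix $t$ in epoch $e$. Define the $\mathcal C_e$-measurable variable $\lambda\in[0,1]$ by

$$|R_t\cap[t_e]|=\lambda N+(1-\lambda)n_e,$$

with $\lambda=0$ if $n_e=N$. At time $t$, a uniform $\lambda$-fraction of $S_{t_e}\setminus X_e$ remains. For $i\le t_e$ this gives

$$\Pr(i\in S_t\mid\mathcal C_e)=|R_t\cap[t_e]|/t_e,$$

whose mean is $N/t$. On later records $S_t$ agrees with $R_t$. So Restrat is a sampler.

**Error of $X_e$.** The gaps $|U|-n_e$ and $n_e-|L|$ each have mean at least $\delta N/(2(1+2\delta)^2)\ge\delta N/3$. The three counts are hypergeometric. By (F3), both gaps are at least $\delta N/4$ except with probability $6e^{-\delta^2N/288}=o(N^{-2})$.

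Condition on an outcome of $\mathcal C_e$ with such gaps. For a node of height $j$, the counts $l_v,u_v$ are hypergeometric with means at most $2^jm$, and

$$\mathbb El_v+\delta2^jm/4\le z_v\le\mathbb Eu_v-\delta2^jm/4.$$

Proposition 1 applies with $W_v=|l_v-\mathbb El_v|+|u_v-\mathbb Eu_v|$ and with $C_0$ independent of $A$. Put $\Delta_v=(c_{v'}-c_{v''})/2=(\varepsilon_{v'}-\varepsilon_{v''})/2$. Choosing $A$ large, and then $N$ large, gives

$$\mathbb E\Delta_v^2\le m/2\le2^jm/4,\qquad \mathbb E\Delta_v^2=O(h^2+2^{-j}m)\qquad(j\ge1).\tag{2}$$

The $\Delta_v$ are orthogonal. Indeed, of two distinct nodes, take one of no greater height and exchange its subtrees. This reverses the sign of its $\Delta$ and preserves the other.

Let a function $r$ on $[t_e]$ have mean $\bar r_v$ and variance $\sigma_v^2$ on node $v$. Telescoping down the tree gives

$$\sum_{\text{leaves}}c_v\bar r_v-n_e\mu_{t_e}(r)=\sum_{\text{internal}}\Delta_v(\bar r_{v'}-\bar r_{v''}).$$

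Given the counts, $X_e$ is a union of independent uniform subsets of the leaves, by the symmetry above. Each leaf has $\mathbb Ec_v\le m$. With (F1), we obtain

$$\mathbb E\big(r(X_e)-n_e\mu_{t_e}(r)\big)^2\le m\sum_{\text{leaves}}\sigma_v^2+\sum_{\text{internal}}\mathbb E\Delta_v^2\,(\bar r_{v'}-\bar r_{v''})^2.\tag{3}$$

By the first bound in (2) and the law of total variance, (3) is at most $N\sigma_{t_e}(r)^2$. If $r$ is the indicator of a prefix, it is nonconstant on at most one node of each height. The second bound then makes (3) at most $O(m+h^3)=O(m)$.

The function $g(x)$ is a constant plus a combination of prefix indicators, with coefficients of total absolute value at most $\mathrm{TV}(g)$. Put $r=f-g(x)$ and $Y_e=f(X_e)-n_e\mu_{t_e}(f)$. The conditional $L^2$ norm of $Y_e$ is therefore at most

$$\sqrt N\,\sigma_{t_e}(r)+O(\mathrm{TV}(g)\sqrt m).\tag{4}$$

**Error at time $t$.** Drop the conditioning and abbreviate $\mu_t=\mu_t(f)$. Put $\Lambda_t=f(S_t)-N\mu_t$ and

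$$G(s,t)=\sum_{i\in R_t\setminus[s]}(f_i-\mu_s)-N(\mu_t-\mu_s).$$

This variable has mean zero and, by (F1), variance at most $N(t-s)/t$. Direct substitution gives

$$\Lambda_t=\lambda\Lambda_{t_e}+(1-\lambda)Y_e+G(t_e,t)+\zeta,\qquad \Lambda_{t_e}=Y_{e-1}+G(t_{e-1},t_e).$$

Here $\zeta$ is the centered contribution of the random evictions in step 4, so $\mathbb E\zeta^2\le\mathbb E(N-n_e)\le2\delta N$. The terms $G$ and $\zeta$ thus have norm $O(N^{1/3})$.

Next,

$$(\lambda Y_{e-1}+(1-\lambda)Y_e)^2\le\lambda Y_{e-1}^2+(1-\lambda)Y_e^2.$$

Since $\lambda$ is measurable for both $\mathcal C_{e-1}$ and $\mathcal C_e$, we may apply (4) to each term. The exceptional events contribute $o(1)$ because $|Y_e|\le N$. For $s\in\{t_{e-1},t_e\}$ we have $\sigma_s(r)\le\sqrt{t/s}\,\sigma_t(r)\le\sigma_t(r)+2\delta$. Therefore

$$\|\Lambda_t\|_2\le\sqrt N\,\sigma_t(r)+O\big((1+\mathrm{TV}(g))N^{1/3}\big).$$

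For $t\le t_0$, the sample omits fewer than $2K$ uniformly chosen records, so $\|\Lambda_t\|_2\le\sqrt K$. This bound on $\Lambda_{t_0}$ also covers epoch $0$. Dividing by $N$ proves the theorem. The bound on $V_t$ is the case $f=g(x)$ with $g$ a threshold. ∎

#### 4.5.3 Storing Fewer Scores

Realize $R_t$ as the $N$ records with the smallest independent uniform labels. Retain the scores of only the $M=K\lceil N^{4/3}/K\rceil$ records with the smallest labels. When $t_e>M$, build the tree on this set $P$ instead of $[t_e]$, with $z_v=n_e|v|/M$.

Given $\mathcal C_e$, the chain $L\subseteq U\subseteq P$ is uniform, so (1) still holds. Apply (4) within $P$. The variance of $r$ on $P$ has expectation at most $\sigma_{t_e}(r)^2$. By (F1), the error in the mean of $f$ on $P$ adds at most $N/\sqrt M\le N^{1/3}$ to the norm of $Y_e$. Theorem 1 is therefore unchanged.

#### 4.5.4 Proof of Proposition 2

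The colors determine the regions and units, and $\mathcal G$ determines which units succeed. The two colors share no other randomness, so they are independent given $\mathcal G$.

Given $\mathcal G$, a unit's direction is a fair sign independent of its candidates. Taking the lower or the upper of two independent uniform candidates by a fair sign yields a uniform record. This proves the claim about representatives, and shows that

$$\mathbb E[\phi(y)\mid\mathcal G]=0\quad\text{for all }y.\tag{5}$$

For the variance bound, condition on the colors throughout. Fix a key $\theta$ and one color.

**Step 1: counting units.** Since $b_e\ge t_e/(2N)$, at most $4\delta N\le4D^3$ units of both colors complete in the epoch. Each split uses up $D$ of them. So there are at most $4D^2+2$ regions, and at most that many incomplete units, at any time. At most $10D^3$ units start in total. By induction, a region inherits at most $Db_e$ records and never contains more than $2Db_e$.

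Only units formed in a region containing $\theta$ contribute to $\phi(\theta)$. Their lifetimes are disjoint; number the completed ones $k=1,2,\dots$. Call such a unit *long* if more than $D$ other units start during its lifetime. At most $10D^2$ are long.

Let $I_k$ indicate that unit $k$ succeeds, and put $\pi_k=\mathbb EI_k\le\eta$. If the unit is not long, then $\pi_k\ge\eta(1-\eta)^D\ge\eta/2$. The $I_k$ are independent, since they depend on disjoint sets of request coins.

Let $\phi_k$ be the value of $\phi(\theta)$ after unit $k$, and let $d_k$ be that unit's direction. Before unit $k$ completes, only units $1,\dots,k-1$ contribute to $\phi$ anywhere in its region. By induction, these values and their conditional medians depend on request coins only through $I_1,\dots,I_{k-1}$. So $I_k$ is independent of $(\phi_{k-1},d_k)$.

Write $F=F_k(\theta)$, $\nu=F(1-F)$ and $\xi=\phi_k-\phi_{k-1}$. Given $(\phi_{k-1},d_k,I_k)$, the representative has key at most $\theta$ with probability $F+I_kd_k\nu$. Under this conditioning,

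$$\mathbb E\xi=I_kd_k\nu,\qquad\mathbb E\xi^2\le2\nu.\tag{6}$$

Put $\beta=\eta/32$. By (6) and $e^y\le1+y+y^2$ for $|y|\le1$, each unit multiplies $\mathbb Ee^{\pm2\beta\phi}$ by at most $1+\beta\eta$. This gives the crude bound

$$\mathbb E\cosh^2(\beta\phi_k)\le\mathbb E\cosh(2\beta\phi_k)\le e^{4D^3\beta\eta}\le e^D.\tag{7}$$

**Step 2: an inequality.** If $Y$ is bounded and has mean zero, then for every real $y$,

$$\mathbb E|\sinh Y|\le3\,\mathbb E|\sinh Y-y|.\tag{8}$$

To see this, assume by symmetry that $y>0$ and put $\kappa=\operatorname{arsinh}(y)/y$. For all real $z$,

$$\operatorname{arsinh}y-\operatorname{arsinh}z\le2\kappa|y-z|.$$

For $z\ge y$ the left side is nonpositive. For $0\le z\le y$, concavity gives $\operatorname{arsinh}z\ge\kappa z$. For $z<0$, it gives $\operatorname{arsinh}|z|\le\kappa\max(y,|z|)$. Substituting $z=\sinh Y$ and averaging yields $y\le2\mathbb E|\sinh Y-y|$. The triangle inequality then gives (8).

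**Step 3: the direction opposes the error.** Let $\phi'$ be the value that unit $k$ compares with its median $\phi^*$. Since $\mathbb E[d_k\mid\mathcal G]=0$, equations (5) and (8), applied given $\mathcal G$, show that

$$\mathbb E[d_k\sinh\beta\phi']=-\mathbb E|\sinh\beta\phi'-\sinh\beta\phi^*|\le-\tfrac13\mathbb E|\sinh\beta\phi'|.$$

We must replace $\phi'$ by $\phi_{k-1}$. Let $W$ count, with multiplicity, the candidates of units $1,\dots,k-1$ that lie in the region of unit $k$. It is a sum of independent indicators with mean at most $4D$. Moreover,

$$|\phi'-\phi_{k-1}|\le\max(W,2D),\qquad \mathbb E[e^{2\beta W};\,W>20D]\le e^{-10D}\,\mathbb Ee^W\le e^{-3D}.$$

Put $\Phi_k=\mathbb E\cosh\beta\phi_k$. We use $|\sinh(a+y)-\sinh a|\le(e^{|y|}-1)\cosh a$. On $W\le20D$, the factor $e^{|y|}-1$ is at most $1/100$. On $W>20D$, apply Cauchy–Schwarz and (7). Together these give

$$\mathbb E|\sinh\beta\phi'-\sinh\beta\phi_{k-1}|\le\Phi_{k-1}/100+1.$$

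Since $|\sinh|\ge\cosh-1$, it follows that

$$\mathbb E[d_k\sinh\beta\phi_{k-1}]\le-\tfrac13(\Phi_{k-1}-1)+\tfrac43(\Phi_{k-1}/100+1)\le2-\Phi_{k-1}/4.\tag{9}$$

**Step 4: the potential is bounded.** For $|y|\le1/2$, we have $\cosh(a+y)\le\cosh a+y\sinh a+y^2\cosh a$. Together with (6) and (9), this gives

$$\Phi_k\le\Phi_{k-1}+\beta\nu\big[\pi_k(2-\Phi_{k-1}/4)+2\beta\Phi_{k-1}\big].$$

If unit $k$ is not long, then $2\beta\le\pi_k/8$, so $\Phi_k\le\max(\Phi_{k-1},16)$. If it is long, then $\Phi_k\le(1+\beta^2)\max(\Phi_{k-1},16)$. Hence $\Phi_k\le16e^{10D^2\beta^2}\le17$, and $\mathbb E\phi_k^2\le34/\beta^2=O(D^2)$.

**Step 5: from representatives to the sample.** Let $\theta$ be the key defining $T$. The centered number of representatives in $T$ is the sum of $\phi(\theta)$ over both colors, plus a term from the incomplete units. That term is a sum of at most $4D^2+2$ independent centered indicators. So the total has variance $O(D^2)$.

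Priorities are independent of representatives. Each representative is therefore kept independently with probability $b_eN/t\ge(t_e-N)/t_{e+1}=1-O(\delta)$. This adds variance $O(\delta D^3)=O(D^2)$. The conditional mean of $|S_t\cap T|$ does not depend on the colors, so the bound also holds unconditionally. ∎

#### 4.5.5 Proof of Theorem 2

**Feasibility.** In Algorithm 3 the threshold $N/t$ decreases. So any representative required at time $t$ has just arrived, or has been in the sample or the spare slot since it arrived.

In Algorithm 4, members of $X_e$ have priority at most $(1+\gamma)N/t_{e+1}\le(1-\gamma)N/t_e$. Every such representative lies in $S_{t_e}$. Those in $[t_{e-1}]$ formed $L^1\cup L^2$ at the previous checkpoint, and the others were kept because their priority is at most $N/t_e$.

**Inclusion probabilities.** By Proposition 2, given $\mathcal G$, a record of color $\chi$ lies in $L^\chi$ with probability $(1-\gamma)p$ and in $Q^\chi$ with probability $2\gamma p$. Since $\mathbb E[\tilde w_i\mid\mathcal G^\chi]=0$, it lies in $X_e$ with probability $p$. By induction on $e$, each $i\le t_e$ lies in $S_t$ with probability $\lambda_tN/t_e+(1-\lambda_t)p=N/t$. A record of epoch $e$ does so with probability $(1/b_e)(b_eN/t)=N/t$.

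Proposition 2 also gives

$$\mathbb E[Z^{\bar\chi}(T)\mid\mathcal G^\chi]=0.\tag{10}$$

**The allocation bounds.** Fix $T\subseteq[t_e]$ and $y\ge\max(1,p|T|)$. We claim that some $W$ with $\|W\|_6=O(\sqrt y)$ satisfies, for both colors,

$$|Z^\chi(T)|\le W+3\eta p|T|,\qquad|Q^\chi\cap T|\ge(\gamma-3\eta)p|T|-W.\tag{11}$$

First replace every representative by its unit's primary. Given the colors, the units are then independent. By (F2), the two quantities are within $O(\sqrt y)$ in $L^6$ of $0$ and $2\gamma p|T^\chi|$. Since the colors are fair, the latter is within $O(p\sqrt{|T|})=O(\sqrt y)$ of $\gamma p|T|$.

Now restore the true representatives. Each quantity changes by at most the number of candidates in $T$ whose unit requested the slot and has priority at most $(1+\gamma)p$. Given the colors, this number is a sum of independent $[0,2]$-valued variables with mean at most $2(1+\gamma)\eta p|T|\le3\eta p|T|$. Another use of (F2) proves (11).

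A node of height $j$ has $2^jm/2\le p|v|\le2^jm$, and $\gamma-15\eta\ge\delta/6$. So

$$\rho_v=\big(4|Z^{\bar\chi}(v)|-|Q^\chi\cap v|\big)_+\le(5W-\delta2^jm/12)_+,$$

and Proposition 1 applies.

**Error of $X_e$.** Let $T$ be a prefix of $[t_e]$, and put

$$Y^\chi=Z^{\bar\chi}(T)+w(Q^\chi\cap T).$$

Write $T$ as a disjoint union of nodes of distinct heights and a subset $T'$ of one leaf $v_0$. Each whole node $v$ contributes $\varepsilon_v/4$ to $Y^\chi$. By Proposition 1, these contributions have total norm $O(h^2+\sqrt m)=O(D)$.

The set $T'$ contributes at most $|Z^{\bar\chi}(T')|+|Z^{\bar\chi}(v_0)|+|\varepsilon_{v_0}|/4$ in absolute value. By (11) and Proposition 1, this has norm $O(h+\sqrt m+\eta m)=O(D)$. Thus $\|Y^\chi\|_2=O(D)$.

By (10) and the property of systematic sampling,

$$\Big|\,|X_e\cap T|-p|T|-\sum_\chi\big(Y^\chi-\mathbb E[Y^\chi\mid\mathcal G^\chi]\big)\Big|\le2.$$

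Subtracting a conditional expectation does not increase the $L^2$ norm. Hence $\operatorname{Var}|X_e\cap T|=O(D^2)$.

**Error at time $t$.** Let $t\ge N^{5/4}$ lie in epoch $e$. Then $e\ge1$ and $t_{e-1}\ge N^{5/4}/2$. For a prefix $T$ of $[t]$,

$$|S_t\cap T|=\lambda_t|X_{e-1}\cap T|+(1-\lambda_t)|X_e\cap T|+\lambda_t\big|S_{t_e}\cap T\setminus[t_{e-1}]\big|+\big|S_t\cap T\setminus[t_e]\big|+\zeta,$$

where $\zeta$ is the centered contribution of the tags. The first two terms were just bounded, and Proposition 2 bounds the next two.

Given $S_{t_e}$ and $X_e$, the blocks contribute independently to $\zeta$. A whole block of $D$ records contributes at most $1$ in absolute value. At most one other block meets $T$, and it contributes at most $D$. So

$$\mathbb E\zeta^2\le\mathbb E|S_{t_e}\setminus X_e|/D+D^2\le2\delta N/D+D^2\le3D^2.$$

All five terms have standard deviation $O(D)$, which proves the theorem. ∎

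#### 4.5.6 Proof of Theorem 3

We end the stream with $J$ interleaved random binary searches of $\ell$ rounds each, where $J\ell\le N$. A single such search is the standard obstacle to online interval coloring [6]. Here we must also account for evictions and spare slots.

**The stream.** Put $b=\lfloor t/(4N)\rfloor$ and $a=bN/t\in[\frac18,\frac14]$. Draw independent fair signs $\omega_{r,j}$ for $r\le\ell$ and $j\le J$. The first $t-J\ell b\ge3t/4$ records have score $0$. In round $r$, for each $j$, present a *bundle* of $b$ records with score

$$j+\sum_{s<r}\omega_{s,j}3^{-s}.$$

This score lies in $(j-\frac12,j+\frac12)$. It is below $\theta_j=j+\sum_{s\le\ell}\omega_{s,j}3^{-s}$ exactly when $\omega_{r,j}=+1$.

Let round $r$ end at time $\tau_r$. For the bundle of search $j$ in that round, let $I_r$, $G_r$ and $F_r$ count its records in $S_{\tau_r}$, $H_{\tau_r}$ and $S_t$ respectively. Since $|H_{\tau_r}|\le B$, some $j$ has $\sum_r\mathbb EG_r\le\ell B/J$. Fix this $j$ and write $\omega_r=\omega_{r,j}$.

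Let $\Lambda(\theta)$ be the centered number of records in $S_t$ with score at most $\theta$. For every choice of signs,

$$Z:=\sum_r\omega_r(F_r-a)=2\Lambda(\theta_j)-\Lambda(j-\tfrac12)-\Lambda(j+\tfrac12).$$

Hence $\mathbb E|Z|\le4\sqrt{V_t}$.

**Admissions create error.** Put $Z'_r=\sum_{s\le r}\omega_s(I_s-a)$. The integer $I_r$ is determined by the sampler's coins and the signs of earlier rounds, and $|I_r-a|\ge1/8$.

The function $\psi_r(y)=\mathbb E|y+\frac18\sum_{s>r}\omega_s|$ is convex. So for $|w|\ge1/8$,

$$\tfrac12\psi_r(y+w)+\tfrac12\psi_r(y-w)\ge\psi_{r-1}(y).$$

It follows that $\mathbb E\psi_r(Z'_r)$ is nondecreasing in $r$. By Hölder's inequality and $\mathbb E(\sum_r\omega_r)^4\le3\ell^2$,

$$\mathbb E|Z'_\ell|\ge\psi_0(0)\ge\tfrac18\sqrt{\ell/3}\ge\sqrt\ell/14.$$

**Little of it can be repaired.** Discarded records never return, so $F_r\le I_r+G_r$. Therefore $|I_r-F_r|\le I_r-F_r+2G_r$. The prescribed inclusion probabilities give

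$$\mathbb E(I_r-F_r)=a\,\frac{t-\tau_r}{\tau_r}\le\frac{J\ell}{8N}.$$

Summing over the rounds,

$$4\sqrt{V_t}\ge\frac{\sqrt\ell}{14}-\frac{J\ell^2}{8N}-\frac{2\ell B}{J}.$$

If $B=0$, take $J=1$ and $\ell=\lfloor(N/4)^{2/3}\rfloor$. Otherwise take $\ell=\lfloor\sqrt{N/(404B)}\rfloor$ and $J=\lceil100B\sqrt\ell\rceil$. In both cases $\ell\ge1$ and $J\ell\le N$, and the subtracted terms are at most $\sqrt\ell/32$ and $\sqrt\ell/50$. Hence $4\sqrt{V_t}\ge\sqrt\ell/50$. ∎

## 5 Evaluation

Our evaluation is analytic; we report no experiments. The table gives the worst-case root mean squared error (RMSE) of $\hat\mu_t$ for threshold statistics on long streams.

| Setting | RMSE | Source |
|---|---|---|
| Classical reservoir | $\Theta(N^{-1/2})$ | [15] |
| Best sampler, no spare slot | $\Theta(N^{-2/3})$ | Theorems 1 and 3 |
| Best sampler, any fixed $B\ge1$ | $\Theta(N^{-3/4})$ | Theorems 2 and 3 |
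| Any sampler, $1\le B\le N/404$ | $\Omega(N^{-3/4}B^{-1/4})$ | Theorem 3 |
| Batch systematic sampling | $\Theta(N^{-1})$ | [9] |

**Scope.** Our constants are large and have not been optimized. The lower bound concerns samples with equal inclusion probabilities at all times. It does not cover weighted estimators such as InQuest's, or samples that need to be valid only at one known time. Its hard streams use scores with about $\ell$ ternary digits, so low-precision proxies may allow better rates.

## 6 Related Work

**Structure-aware sampling.** The closest work is that of Cohen, Cormode and Duffield. They construct variance-optimal samples with interval discrepancy at most $2$ offline, and give two-pass versions that use extra memory [3]. For one pass, they relax variance optimality to gain freedom in choosing evictions [2]. We keep the inclusion probabilities exact and give up only step-by-step conditional unbiasedness. The sketch of Karnin, Lang and Liberty [7] estimates a fixed rank to within $O(t/N)$, with constant probability, from $O(N)$ unequally weighted items. Theorem 3 shows that an equal-probability sample needs $\Omega(N)$ spare slots to reach this accuracy in mean square.

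**Stratified sampling on streams.** InQuest [13] learns strata and allocations from earlier segments, and its guarantees assume stationarity. Nguyen et al. [10] take the strata as given and bound the cost of approximating Neyman allocation online. In our problem the allocation is proportional, and the difficulty is that the strata are determined only afterwards.

**Discrepancy and thinning.** Bilyk and Steinerberger [1] and Smirnov and Vershynin [14] showed that deleting or moving a few points of a random sample sharply reduces its discrepancy. Our checkpoint step follows this principle, with the available changes dictated by the reservoir and all inclusion probabilities preserved. Online thinning [4, 8] achieves polylogarithmic or smaller discrepancy for independent, identically distributed arrivals. For worst-case orders, Jiang, Kulkarni and Singla [6] prove an $\Omega(\sqrt n)$ bound for irrevocably coloring $n$ points, which is the starting point of Theorem 3. The occasional second candidate in Restrat⁺ and its hyperbolic-cosine analysis are adapted from the $(1+\beta)$-choice process of Peres, Talwar and Wieder [11].

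## 7 Conclusion

A reservoir can treat all records equally and still be much better stratified than a uniform sample. The optimal counting error is $\Theta(N^{1/3})$, and one spare slot reduces it to $\Theta(N^{1/4})$. We leave open whether the bound $(N/B)^{1/4}$ is tight for growing $B$, and whether the one-slot rate can be attained efficiently with a sample of fixed size.
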